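\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{repA}{Theorem \ref{thm:logistic}}
\newtheorem*{repB}{Theorem \ref{thm:unique}}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\vg}{\mathrm{v}}
\newcommand{\sh}{\mathrm{s}}

\title{Contrastive learning, embedding dimension, and the spectral loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
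Contrastive learning is often justified through its unrestricted optimum, the density ratio of two views, but what is trained is an inner product of two $m$-dimensional embeddings. Tosh, Krishnamurthy, and Hsu left open whether the minimizers of their logistic objective in a given dimension are useful for linear prediction. We show that they need not be. For every large $m$, there is a distribution with a bounded density ratio and an almost perfectly redundant label for which every global minimizer is independent of the label. We then determine which objectives have a linear prediction guarantee in all large dimensions: among smooth pairwise losses with at least logarithmic growth, the spectral loss is the only one. Finally, for bounded critics, we prove that the logistic loss can fail at only a bounded number of scales of $m$.
\end{abstract}

\section{Introduction}

A contrastive method learns embeddings $\eta(X),\psi(Z)\in\RR^m$ of two views of a data point by training their inner product to tell true pairs from independent ones. The embeddings are then judged by how well linear functions of them predict labels that played no part in training. A theory of this procedure has to say why optimizing the first criterion should achieve the second.

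\citet{TKH21} gave an answer based on multi-view redundancy. If each view predicts the label $Y$ almost as well as both together, then $\mu(x)=\EE[\EE[Y\mid Z]\mid X=x]$ is nearly Bayes optimal. Moreover, $\mu$ is linear in the density ratio $g^\star=p_{X,Z}/(p_Xp_Z)$, which is the unrestricted optimum of the contrastive problem. Hence $\eta$ is a good representation whenever $\eta^\top\psi$ is close to $g^\star$.

This leaves out the case in which no $m$-dimensional model is close to $g^\star$. The views may share a great many faint details, far more than $m$ coordinates can record. One hopes that the optimizer then keeps the strongly shared features, which include the redundant labels, and gives up some of the details. \citet[Sections 4.2 and 5]{TKH21} point out that their results do not give useful minimizers in any prescribed dimension, and they ask for an analysis that separates optimization error from the limitations of a finite dimension.

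In this work, we settle the question for their objective and for a broad class of others. The hope turns out to be false in general: an optimizer can keep every faint detail and discard the only strongly shared feature. Within this class, the spectral loss of \citet{HWGM21} is the only one that is safe for linear prediction.

\subsection{Overview of results}

Our first result concerns the direct embedding objective of \citet{TKH21}, which is the logistic loss with $\eta(x)^\top\psi(z)$ as the predicted odds. The quantities $\veps_X$ and $\veps_Z$ below are their measures of redundancy; smaller is more redundant.

\begin{repA}[Restated]
For every $\veps\in(0,1/2]$ there is $G=\operatorname{poly}(1/\veps)$ with the following property. For every $m\geq G$, some distribution with a balanced binary label has $g^\star\leq G$, $\veps_X=0$ and $\veps_Z\leq\veps$, and yet $(\eta(X),\psi(Z))$ is independent of $Y$ for every global minimizer $(\eta,\psi)$ in dimension $m$.
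\end{repA}

The important point is that $G$ does not depend on $m$. The views share at most $\log G$ nats, and the dimension may exceed any function of that amount. On the same distribution, $O(G/\veps)$ landmarks suffice for prediction, and for large $m$ the two-dimensional spectral embedding recovers $Y$ exactly. The failure occurs with unlimited data, unrestricted encoders and exact optimization, and no downstream predictor, linear or otherwise, can repair it.

In Section~\ref{sec:general}, we ask which losses avoid such behavior. We consider objectives of the form
\[
\EE\big[\phi_+(\eta(X)^\top\psi(Z))\big]+\EE\big[\phi_-(\eta(X)^\top\psi(\tilde Z))\big],
\]
where $\tilde Z$ is an independent copy of $Z$. A mild regularity condition admits the logistic, sigmoid, exponential and Kullback--Leibler losses, as well as the spectral loss $\phi_+(s)=-2s$, $\phi_-(s)=s^2$.

\begin{repB}[Restated]
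Suppose that, for every $G$, linear functions of the $m$-dimensional minimizers of a regular loss approximate $\mu$ with error tending to zero as $m\to\infty$, uniformly over distributions with $1/G\leq g^\star\leq G$ and $|Y|\leq1$. Then, on its range of optimal scores, the loss is the spectral loss up to affine changes of variables. Conversely, the spectral loss has error at most $G/(m+1)$.
\end{repB}

The converse is a known consequence of the singular value decomposition. The forward direction is new. It shows that the special role of the spectral loss in the theory is not an artifact of the available proof techniques.

Finally, Section~\ref{sec:error} gives the guarantee that does hold for the logistic loss. For bounded critics, the downstream risk is controlled by the optimization error in dimension $m$ and by the amount that the optimal loss improves between dimensions $m$ and $\operatorname{poly}(m)$. The distance to $g^\star$ does not appear. These improvements telescope, so every distribution has only a bounded number of bad scales. We also show that a polynomial increase in dimension is needed in this comparison.

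\subsection{Related work}

The bounds of \citet{TKH21}, and the later ones of \citet{OLCM25} and \citet{LM25}, are stated in terms of excess loss over the unrestricted optimum, or of the information lost by the encoder. \citet{LZYZ26} control the approximation error of finite-dimensional inner products through the spectral decay of the pointwise mutual information. Our question concerns the regime in which such errors are not small. The logistic objective studied here has also been used to learn low-rank transition models \citep{QWBYW22}.

\citet{HWGM21} proved guarantees for finite-dimensional minimizers of the spectral loss using the theorem of \citet{EY36}; see also \citet{JEM23}, and \citet{KF07} for the linear case. Other contrastive losses have been interpreted as weighted matrix factorizations \citep{LG14}, and weighted low-rank approximations are known to lack the nested structure of the unweighted problem \citep{SJ03}. These observations do not say whether a strongly shared feature can be lost. Bad minimizers and feature suppression have been studied by \citet{CLL21}, \citet{RSYBJS21} and \citet{SAGMZAKK22}. In the examples known to us, the competing features are themselves strongly shared by the views. In Theorem~\ref{thm:logistic}, their correlation across views tends to zero with $m$.

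Two of our tools come from elsewhere. We control the unbounded entries of a low-rank matrix by a PAC-Bayesian change of measure \citep{Cat07}, with the heavy-tailed prior that \citet{DT12} used for sparse regression. The telescoping argument in Section~\ref{sec:error} follows \citet{BGHKN24}, who showed that squared-loss minimization over neural networks gives multicalibration except at a few ``unlucky'' sizes. In their language, Theorem~\ref{thm:logistic} shows that unlucky embedding dimensions exist and can be arbitrarily large.

\section{Contrastive learning}

We recall the setting of \citet{TKH21} and fix notation.

\subsection{Multi-view data and notation}

The views $X$ and $Z$ take values in $\Xcal$ and $\Zcal$, and the label $Y$ takes values in $[-1,1]$. We write $\EE_\otimes$ for expectation under $p_X\otimes p_Z$, and $g^\star$ for the density of $p_{X,Z}$ with respect to this product. Embeddings are bounded measurable maps $\eta\colon\Xcal\to\RR^m$ and $\psi\colon\Zcal\to\RR^m$, and the function $\eta^\top\psi$ on $\Xcal\times\Zcal$ is their \emph{critic}.

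All of our examples have finite $\Xcal$ and $\Zcal$. There a critic is a matrix of rank at most $m$, with a row for each $x$ and a column for each $z$. If its rank is exactly $m$, then the coordinates of $\eta$ span its column space and those of $\psi$ span its row space.

\subsection{Contrastive learning problem}

The logistic loss of a nonnegative critic $g$ is
\begin{equation}\label{eq:loss}
L(g)\ :=\ \EE_\otimes[\ell(g^\star,g)],\qquad \ell(t,g)\ :=\ t\log(1+1/g)+\log(1+g),
\end{equation}
where $\ell(0,0)=0$ and $\ell(t,0)=\infty$ for $t>0$. This is twice the objective $L_{\operatorname{direct}}$ of \citet{TKH21}. Since $\partial_g\ell(t,g)=(g-t)/(g(1+g))$, its unrestricted minimizer is $g^\star$. A \emph{minimizer in dimension $m$} is a pair of $\RR^m$-valued embeddings whose critic has the smallest possible loss.

\subsection{Redundancy and risk}

For $W\in\{X,Z\}$, let $\veps_W:=\EE[(\EE[Y\mid W]-\EE[Y\mid X,Z])^2]$. \citet[Lemma 1]{TKH21} show that
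\[
\EE[(\mu(X)-\EE[Y\mid X,Z])^2]\ \leq\ \veps_\mu\ :=\ (\sqrt{\veps_X}+\sqrt{\veps_Z})^2 .
\]
They accordingly measure an embedding by the risk
\[
R(\eta)\ :=\ \inf_{w\in\RR^m}\EE[(w^\top\eta(X)-\mu(X))^2].
\]
The zero embedding has risk $\EE[\mu(X)^2]$, and no embedding does worse.

\section{Direct embeddings under the logistic loss}\label{sec:logistic}

Why might a minimizer ignore a redundant label? One coordinate is enough to store it, and one coordinate out of $m$ ought to be cheap. The difficulty is that a nonnegative critic may be unable to use that coordinate. If the critic vanishes on most pairs, then adding a multiple of the product of the two labels makes it negative. Multiplying the critic by a function of the labels is allowed, but this doubles its rank.

\subsection{A set-membership model}\label{sec:model}

Fix $\veps\in(0,1/2]$, a large number $G$, and an integer $m\geq G$. Put $\rho:=1-\veps/3$. The first view is $X=(I,Y)$, where the item $I\in[m]$ and the label $Y\in\{\pm1\}$ are independent and uniform. The second view is $Z=(S,Y')$, where $S\subset[m]$ is uniform among the sets of a given size that contain $I$. It is of one of two kinds.
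\begin{itemize}
\item With probability $\veps/3$ it is \emph{vague}: $|S|=\lfloor m/2\rfloor$, and $Y'$ is an independent fair sign.
\item Otherwise it is \emph{sharp}: $|S|=\lfloor 4m/G\rfloor$, and $Y'$ is $Y$ times an independent sign with mean $\rho$.
\end{itemize}
For $x=(i,y)$ and $z=(S,y')$, define
\[
g_0(x,z)\ :=\ \frac{m}{|S|}\,\one\{i\in S\}.
\]
Then $g^\star=g_0$ on vague columns and $g^\star=(1+\rho yy')g_0$ on sharp columns. The critic $g_0$ has rank $m$ and depends on neither $y$ nor $y'$.

\begin{theorem}\label{thm:logistic}
Let $G=\veps^{-c_0}$, where $c_0$ is a sufficiently large absolute constant. For every $m\geq G$, the set-membership model has $g^\star\leq G$, $\veps_X=0$ and $\veps_Z\leq\veps$. Every nonnegative critic $g$ of rank $r$ satisfies
\begin{equation}\label{eq:stability}
L(g)-L(g_0)\ \geq\ \frac1{32}\,\EE_\otimes\log\left(1+\frac{(g-g_0)^2}{G^2}\right)-\frac{(r-m)_+}{m}.
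\end{equation}
Consequently, the minimizers in dimension $m$ are exactly the factorizations of $g_0$. For each of them, $(\eta(X),\psi(Z))$ is independent of $Y$, and $R(\eta)=\EE[\mu(X)^2]\geq(1-\veps)^2$.
\end{theorem}

Since $g_0\leq\max g^\star$, and since $g_0$ factors through the one-hot encoding of $I$, the conclusion also holds when critics are capped at $\max g^\star$ or embeddings are required to be nonnegative.

The label is the only strongly shared feature in this model. Indeed, $\EE[\EE[Y\mid Z]^2]\geq1-\veps$. On the other hand, suppose $f(X)$ has unit norm and is orthogonal to $1$ and $Y$. Then $\EE[f(X)\mid S,Y]$ is an average of centered values sampled without replacement, and Jensen's inequality gives $\EE[\EE[f(X)\mid Z]^2]\leq G/m$. Thus, for $m>2G$, the two leading singular functions of $g^\star$ span $\{1,Y\}$.

Inequality~\eqref{eq:stability} also covers nearby dimensions. Suppose a critic $g\leq G$ has dimension between $m$ and $(1+\delta)m$ and is within $\delta$ of optimal there. Then $\EE_\otimes[(g-g_0)^2]\leq128G^2\delta$. The predictor $x\mapsto\EE[g(x,Z)\EE[Y\mid Z]]$ used by \citet{TKH21} vanishes for $g_0$, so for $g$ it has squared norm at most $128G^2\delta$.

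\subsection{Rigidity of the column space}\label{sec:rigidity}

The proof weighs two effects. A column space that gives up one dimension of $g_0$ loses on the order of $\veps/m$ on the vague columns. The freed dimension can be spent on the label, but sharp pairs are already easy to recognize, so it gains much less. The obstacle is that $\ell$ is not convex and grows only logarithmically. A competing critic might exploit a few enormous entries, and no argument based on Frobenius norms can rule this out. The next lemma turns the logarithmic cost into a bound on information. Write
\[
\lambda(x):=\log(1+x^2),\qquad \Lambda(e):=\sum_j\lambda(e_j),\qquad h(x):=\max\{-1,\min\{x,1\}\},\qquad q:=h^2 .
\]

\begin{lemma}\label{lem:info}
Let $A$ be a random variable with finitely many values, and let $e=e(A)\in\RR^d$. Let $\zeta\in\RR^d$ be independent of $A$, with i.i.d.\ coordinates of density $\frac2\pi(1+x^2)^{-2}$; these have mean $0$ and variance $1$. If $\EE[\exp\Phi(A,v)]\leq1$ for every fixed $v\in\RR^d$, and $\Phi(A,e+\zeta)$ is integrable, then
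\[
\EE[\Phi(A,e+\zeta)]\ \leq\ 4\,\EE\Lambda(e).
\]
\end{lemma}

We apply this in the following setting. Let $S$ be a uniform subset of $[n]$ of size $pn\in\{1,\dots,n-1\}$, and let $Y'$ be an independent fair sign. Put $\xi_i:=\one\{i\in S\}-p$. Index $\RR^{2n}$ by $[n]\times\{\pm1\}$, and let $\bar\xi\in\RR^{2n}$ have entries $\bar\xi_{i,y}=\xi_i$. For a fixed $\alpha\in\RR$, the \emph{target column} is $\alpha\one+\bar\xi$. Let $U_0$ be the span of its possible values; this has dimension $n$ if $\alpha\neq0$, and $n-1$ otherwise.

Let $U\subset\RR^{2n}$ be any subspace, and let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $U$ and $U_0$. The quantities
\[
\Delta\ :=\ \tr((I-\Pi)\Pi_0),\qquad \Delta'\ :=\ \tr(\Pi(I-\Pi_0))\ =\ \Delta+\dim U-\dim U_0
\]
count, fractionally, the dimensions of $U_0$ that $U$ misses and the dimensions that $U$ has to spare. Let $u=u(S,Y')\in U$ be arbitrary. Define its error and its label-dependent part by
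\[
e\ :=\ u-\alpha\one-\bar\xi,\qquad b_i\ :=\ (u_{i,+1}-u_{i,-1})/2 .
\]

\begin{lemma}\label{lem:rigid}
In this setting, the following hold.
\begin{itemize}
\item[(a)] $\Delta\leq C_\alpha\,(p(1-p))^{-2}\,\EE\Lambda(e)$, where $C_\alpha=6(1+\alpha^{-2})$ for $\alpha\neq0$ and $C_0=4$.
\item[(b)] There is an absolute constant $C\geq1$ such that, for all $t,K\geq1$,
\[
\Big|\EE\Big[Y'\sum_{i=1}^n\xi_ih(b_i)\Big]\Big|+\EE\Big[\sum_{i\in S}q(Kb_i)\Big]\ \leq\ \frac Ct\,\EE\Lambda(e)+CK^2p\exp(t)\big(\EE\Lambda(e)+\Delta'\big).
\]
\end{itemize}
\end{lemma}

Part (a) charges for every missing dimension, and part (b) limits what a spare dimension can earn. None of the constants depends on $n$. This is what keeps $G$ independent of $m$ in Theorem~\ref{thm:logistic}. All proofs are given in the appendix.

\section{Direct embeddings under general losses}\label{sec:general}

We now vary the objective. Let $\phi_+$ and $\phi_-$ be twice continuously differentiable on an open interval $J$, with $\phi_+'<0$. The \emph{pairwise loss} of a critic $s$ with values in $J$ is
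\[
L_\phi(s)\ :=\ \EE_\otimes[\ell_\phi(g^\star,s)],\qquad \ell_\phi(t,s)\ :=\ t\phi_+(s)+\phi_-(s).
\]
We call the loss \emph{regular} if there is a continuous, strictly increasing \emph{link} $\sigma\colon(0,\infty)\to J$ such that, for each $t>0$ and some $c_t>0$,
\begin{equation}\label{eq:regular}
\ell_\phi(t,s)-\ell_\phi(t,\sigma(t))\ \geq\ c_t\,\lambda(s-\sigma(t))\qquad\text{for all }s\in J .
\end{equation}
In words, the optimal score determines the density ratio, the minimum is nondegenerate, and the loss grows at least logarithmically. The following losses are regular.
\begin{center}
\begin{tabular}{lllll}
Loss & $J$ & $\phi_+(s)$ & $\phi_-(s)$ & $\sigma(t)$\\\hline
Logistic, as in \eqref{eq:loss} & $(0,\infty)$ & $\log(1+1/s)$ & $\log(1+s)$ & $t$\\
Kullback--Leibler & $(0,\infty)$ & $-\log s$ & $s$ & $t$\\
Sigmoid (negative sampling) & $\RR$ & $\log(1+e^{-s})$ & $\log(1+e^s)$ & $\log t$\\
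Exponential & $\RR$ & $e^{-s/2}$ & $e^{s/2}$ & $\log t$\\
Variational mutual information & $\RR$ & $-s$ & $e^{s-1}$ & $1+\log t$\\
Spectral & $\RR$ & $-2s$ & $s^2$ & $t$
\end{tabular}
\end{center}

Say that a loss \emph{fails} if there are constants $G,c>0$ such that the following holds for infinitely many $m$. There is a finite distribution with $1/G\leq g^\star\leq G$ and $|Y|\leq1$ on which minimizers in dimension $m$ exist, and every one of them has $R(\eta)=\EE[\mu(X)^2]\geq c$.

\begin{theorem}\label{thm:unique}
Consider a regular pairwise loss.
\begin{itemize}
\item[(a)] If $\phi_+$ is not affine on the range of $\sigma$, then the loss fails. Moreover, the distributions can be chosen so that $\eta(X)$ is independent of $Y$ for every minimizer.
\item[(b)] If $\sigma$ is not affine, then the loss fails.
\item[(c)] In the remaining case, $\sigma$ is affine and $\ell_\phi(t,\sigma(g))=a(g^2-2tg)+a't+a''$ for all $t,g>0$, where $a>0$, $a'$ and $a''$ are constants.
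\end{itemize}
For the spectral loss, every minimizer in dimension $m$ has $R(\eta)\leq G/(m+1)$ whenever $g^\star\leq G$.
\end{theorem}

The two obstructions are different in kind. The one in (b) is elementary: the critic encodes $g^\star$ exactly, but not linearly. In (a), the information is lost. The loss weights the residual at each pair by $|\phi_+'(s)|$, and a label that is correlated across views can be uncorrelated under these weights. Unlike Theorem~\ref{thm:logistic}, this does not rely on zeros of the density ratio.

In these examples $Y$ is a function of $Z$, so $\veps_\mu=\veps_X$ and $\mu(X)=\EE[Y\mid X]$. The best linear predictor therefore has excess risk at least $\veps_\mu+c$, and it misses the redundancy benchmark by a constant. The constant depends on the loss and may be small; we prove failure at chance level for a nearly redundant label only for the logistic loss.

\section{Error analysis}\label{sec:error}

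We return to the logistic loss. Let $g^\star\leq B$, so that $B\geq1$, and restrict attention to critics with values in $[0,B]$, as in the error analysis of \citet{TKH21}. Let $L_m$ be the infimum of $L$ over such critics in dimension $m$. The optimization error of a pair of $m$-dimensional embeddings is
\[
\veps_{\opt}\ :=\ L(\eta^\top\psi)-L_m .
\]
Their bound on $R(\eta)$ is of order $B^4(\veps_{\opt}+L_m-L(g^\star))$. By Theorem~\ref{thm:logistic}, the term $L_m-L(g^\star)$ cannot be replaced by any function of $B$ and $m$ that vanishes as $m\to\infty$. It can, however, be replaced by a quantity that telescopes.

\begin{theorem}\label{thm:error}
Let $\eta,\psi$ be $m$-dimensional embeddings with $0\leq\eta^\top\psi\leq B$. For every integer $k\geq1$,
\[
R(\eta)\ \leq\ 32kB^2\big(\veps_{\opt}+L_m-L_{7m^{k+2}}\big)+\frac{2B^2}{k^2}.
\]
\end{theorem}

\begin{corollary}\label{cor:scales}
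Let $\delta\in(0,1)$ and $k=\lceil2B/\sqrt\delta\rceil$. For every $p_{X,Z}$ with $g^\star\leq B$, there are at most $270B^3\delta^{-3/2}$ intervals of the form $[n,7n^{k+2})$ with the following property. If $m$ lies in none of them, then
\[
R(\eta)\ \leq\ \delta+32kB^2\veps_{\opt}
\]
for all $m$-dimensional embeddings with $0\leq\eta^\top\psi\leq B$ and all labels with $|Y|\leq1$.
\end{corollary}

In particular, some dimension bounded in terms of $B$ and $\delta$ alone is good. For bounded critics in the set-membership model, performance is therefore far from monotone. Minimizers are nearly Bayes optimal in some dimension bounded independently of $m$, useless in dimension $m$, and have zero risk in dimension $2m$.

One might try to detect a bad dimension by checking whether doubling it lowers the loss. The next result shows that this does not work, and that the comparison dimension in Theorem~\ref{thm:error} cannot be $o(m^2)$.

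\begin{proposition}\label{prop:plateau}
Let $B=2$. There are absolute constants $c,C>0$ such that, for every large $m$, some distribution with $g^\star\leq2$ has $R(\eta)\geq c$ for every minimizer in dimension $m$ among critics with values in $[0,2]$, while $L_m-L_M\leq CM/m^2$ for all $M\geq m$.
\end{proposition}

Two questions remain. We do not know whether Theorem~\ref{thm:logistic} has an analogue with $\veps_X=\veps_Z=0$. Also, each of our examples identifies the exact minimizers in one dimension; in larger dimensions we control only the critic and the loss. It would be interesting to know how long an interval of dimensions can be if all of its exact minimizers are useless.

\newpage
\appendix

\section{Omitted proofs}

We will use the following inequalities, valid for all real $x$ and $a$:
\begin{equation}\label{eq:elementary}
q(x)\leq2\lambda(x),\qquad q(x+a)\leq2q(x)+2a^2,\qquad |h(x+a)-h(x)-a|\leq2q(x)+2a^2 .
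\end{equation}
The first follows from concavity of the logarithm, and the second holds because $h$ is $1$-Lipschitz. The left side of the third is at most $|a|$, and it vanishes unless $|a|\geq1/2$ or $|x|\geq1/2$. If $|a|\geq1/2$ then $|a|\leq2a^2$. If $|a|<1/2\leq|x|$ then $|a|\leq2q(x)$.

\subsection{Proof of Lemma~\ref{lem:info}}

The density of $\zeta_j$ is proportional to $\exp(-2\lambda)$. Hence the Kullback--Leibler divergence of the law of $\zeta_j+x$ from that of $\zeta_j$ is
\[
2\,\EE[\lambda(\zeta_j+x)-\lambda(\zeta_j)].
\]
Since $\lambda''\leq2$ and $\EE[\lambda'(\zeta_j)]=0$, this is at most $2x^2$. Since $1+(z+x)^2\leq2(1+z^2)(1+x^2)$, it is also at most $2\log2+2\lambda(x)$. Using the first bound for $|x|\leq1$ and the second for $|x|>1$, it is always at most $4\lambda(x)$.

By the chain rule, the divergence of the law of $(A,e+\zeta)$ from that of $(A,\zeta)$ is at most $4\EE\Lambda(e)$. The Donsker--Varadhan inequality now gives
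\[
\EE[\Phi(A,e+\zeta)]\ \leq\ 4\EE\Lambda(e)+\log\EE[\exp\Phi(A,\zeta)]\ \leq\ 4\EE\Lambda(e).\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:rigid}}

We abbreviate $\Lambda(e)$ to $\Lambda$ and begin with three facts about $S$. First, let $\Pi_1$ project onto $\{(a,a):a\in\RR^n,\ \sum_ia_i=0\}$, and put $V:=p(1-p)n/(n-1)$. Then
\[
\EE[\bar\xi\bar\xi^\top]=2V\Pi_1,\qquad p(1-p)\leq V\leq\min\{p,1/2\}.
\]
Second, Maclaurin's inequality gives, for every $a\in\RR^n$,
\begin{equation}\label{eq:poisson}
\EE\exp\Big(\sum_{i\in S}a_i\Big)\ \leq\ \Big(\frac1n\sum_i\exp(a_i)\Big)^{pn}\ \leq\ \exp\Big(p\sum_i(\exp(a_i)-1)\Big).
\end{equation}
Third, the indicators of a uniform subset of fixed size are negatively associated \citep{JP83}. So if all the $a_i$ have the same sign, then
\[
\EE\exp\langle\xi,a\rangle\ \leq\ \prod_i\EE\exp(a_i\xi_i)\ \leq\ \exp(\|a\|^2/8),
\]
by Hoeffding's lemma. Splitting a general $a$ by sign and applying Cauchy--Schwarz gives $\EE\exp\langle\xi,a\rangle\leq\exp(\|a\|^2/4)$. Therefore
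\begin{equation}\label{eq:subgaussian}
\EE\exp\langle\bar\xi,w\rangle\ \leq\ \exp(\|w\|^2/2)\qquad\text{for all }w\in\RR^{2n}.
\end{equation}

\paragraph{Part (a).}
Let $N:=I-\Pi$ and $\Delta_1:=\tr(N\Pi_1)$. Define $w(v):=-\Pi_1N(\alpha\one+v)$. Since $Nu=0$,
\[
w(e+\zeta)\ =\ \Pi_1N\bar\xi-\Pi_1N\zeta .
\]
It follows that
\[
\EE\langle\bar\xi,w(e+\zeta)\rangle=2V\Delta_1,\qquad \EE\|w(e+\zeta)\|^2\leq2V\Delta_1+\Delta_1\leq2\Delta_1 .
\]
By \eqref{eq:subgaussian}, Lemma~\ref{lem:info} applies with $A=(S,Y')$ and $\Phi=V\langle\bar\xi,w(v)\rangle-V^2\|w(v)\|^2/2$. It yields $V^2\Delta_1\leq4\EE\Lambda$. If $\alpha=0$, then $\Delta=\Delta_1$ and we are done.

If $\alpha\neq0$, then $\Delta-\Delta_1=\|N\one\|^2/(2n)\leq1$. Also $|\alpha|\,\|N\one\|\leq\|N\bar\xi\|+\|e\|$. Together these give
\[
\Delta-\Delta_1\ \leq\ \alpha^{-2}\|N\bar\xi\|^2+(1+\alpha^{-2})\min\{1,\|e\|^2\}.
\]
We have $\EE\|N\bar\xi\|^2\leq\Delta_1$ and $\min\{1,\|e\|^2\}\leq\sum_jq(e_j)\leq2\Lambda$. Thus $\Delta\leq(1+\alpha^{-2})(\Delta_1+2\EE\Lambda)$, which proves (a).

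\paragraph{Part (b).}
Let $O\colon\RR^{2n}\to\RR^n$ be the map $(Ou)_i=(u_{i,+1}-u_{i,-1})/2$. The matrix $2O^\top O$ is a projection onto a subspace orthogonal to $U_0$, so $\|O\Pi\|_F^2\leq\Delta'/2$. This time define $w(v):=O\Pi(\alpha\one+v)$. Since $\Pi u=u$,
\[
W\ :=\ w(e+\zeta)\ =\ b+\nu,\qquad \nu\ :=\ O\Pi(\zeta-\bar\xi).
\]
The pair $(S,\nu)$ is independent of $Y'$. Averaging first over $\zeta$,
\begin{equation}\label{eq:noise}
\EE\sum_i(\one\{i\in S\}+p)\,\nu_i^2\ \leq\ 2p\|O\Pi\|_F^2+2\,\EE\|O\Pi\bar\xi\|^2\ \leq\ 3p\Delta' .
\end{equation}
In particular $\EE\|\nu\|^2\leq3\Delta'$. Because $b=Oe$, we also have $\sum_iq(b_i)\leq2\Lambda$. Hence \eqref{eq:elementary} gives $\EE\sum_iq(W_i)\leq4\EE\Lambda+6\Delta'$.

Now consider the functions
\begin{align*}
\Phi_0&:=t\sum_{i\in S}q(Kw_i(v))-p\exp(t)\sum_iq(Kw_i(v)),\\
\Phi_\pm&:=\pm tY'\sum_i\xi_ih(w_i(v))-p\exp(t)\sum_iq(w_i(v)).
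\end{align*}
For $x\in[0,1]$ we have $\exp(tx)-1\leq x\exp(t)$, and for $|x|\leq1$ we have $\exp(tx)-1-tx\leq x^2\exp(t)$. So by \eqref{eq:poisson}, all three functions satisfy the hypothesis of Lemma~\ref{lem:info}. Since $q(Kx)\leq K^2q(x)$, we conclude that both $\EE\sum_{i\in S}q(KW_i)$ and $|\EE[Y'\sum_i\xi_ih(W_i)]|$ are at most
\[
Q\ :=\ \frac4t\,\EE\Lambda+K^2p\exp(t)\,(4\EE\Lambda+6\Delta').
\]

It remains to pass from $W$ to $b$. By \eqref{eq:elementary} and \eqref{eq:noise},
\[
\EE\sum_{i\in S}q(Kb_i)\ \leq\ 2Q+6K^2p\Delta' .
\]
For the other term, note that $\EE[Y'\sum_i\xi_i\nu_i]=0$ by independence, and that $|\xi_i|\leq\one\{i\in S\}+p$. The last inequality in \eqref{eq:elementary} then gives
\[
\Big|\EE\Big[Y'\sum_i\xi_ih(b_i)\Big]\Big|\ \leq\ Q+2\,\EE\sum_{i\in S}q(b_i)+4p\,\EE\Lambda+6p\Delta' .
\]
As $q(b_i)\leq q(Kb_i)$, the last two displays prove (b).\qed

\subsection{Proof of Theorem~\ref{thm:logistic}}

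We first bound the loss at a single item. For $p\in(0,1]$, let $\omega(x):=1/(x(x+p))$, so that
\[
\frac{d}{dx}\,\ell(t/p,x/p)\ =\ (x-t)\,\omega(x).
\]
The inequality $x(x+1)\leq4(1+(x-1)^2)$ holds for all real $x$. Integrating from $1$ therefore gives
\begin{equation}\label{eq:D}
D(x)\ :=\ \ell(1/p,x/p)-\ell(1/p,1/p)\ \geq\ \lambda(x-1)/8\qquad(x\geq0).
\end{equation}
The two entries of a sharp column at an item in $S$ are described by
\[
F_\pm(x)\ :=\ \ell\Big(\frac{1\pm\rho}p,\frac xp\Big)-\ell\Big(\frac{1\pm\rho}p,\frac1p\Big)\ =\ \int_1^x(s-1\mp\rho)\,\omega(s)\,ds .
\]

\begin{lemma}\label{lem:item}
Let $\rho\in[1/2,1)$, $H:=\log\frac1{1-\rho}$, $K:=16(H+4)$, $p\leq4/K$ and $\kappa:=2\rho\,\omega(1)\leq2$. For all $x_+,x_-\geq0$, with $b:=(x_+-x_-)/2$,
\[
F_+(x_+)+F_-(x_-)\ \geq\ \frac{\lambda(x_+-1)+\lambda(x_--1)}{16}-\kappa h(b)-Kq(K^3b).
\]
\end{lemma}

\begin{proof}
The minimum of $F_\pm$ is attained at $1\pm\rho$. Using $\omega(s)\leq s^{-2}$, we get $F_+\geq-1$ and $F_-\geq-\int_{1-\rho}^1ds/s=-H$. Put $\tilde F_\pm(x):=F_\pm(x)-\lambda(x-1)/16$. On $[0,4]$ the subtracted term is at most $1$. On $[4,\infty)$ its derivative is at most $1/(6x)$, while $F_\pm'(x)\geq1/(4x)$. Therefore
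\[
\tilde F_+\geq-2,\qquad \tilde F_-\geq-H-1 .
\]
Let $\theta:=4/K$. There are three cases.

If $|b|\geq K^{-3}$, then $\tilde F_+(x_+)+\tilde F_-(x_-)\geq-H-3\geq2-K$, which suffices.

If $x_+\leq\theta$, then $p\leq\theta$ and $2\theta\leq\rho$ give
\[
F_+(x_+)\ \geq\ \int_\theta^{2\theta}\frac{ds}{2s^2}\ =\ H+4 .
\]
So $\tilde F_+(x_+)+\tilde F_-(x_-)\geq2$, which again suffices.

Otherwise $x_+>\theta$ and $|b|<K^{-3}\leq\theta/4$, so $x_->\theta/2$. By the mean value theorem, for some $x$ between $x_-$ and $x_+$,
\[
F_+(x_+)+F_-(x_-)+\kappa b\ =\ D(x_+)+D(x_-)-2\rho b\,(\omega(x)-\omega(1)).
\]
Write $a:=\lambda(x_+-1)+\lambda(x_--1)$. Since $|\omega'(s)|\leq2s^{-3}$, and $0<\omega\leq1$ on $[1,\infty)$,
\[
|\omega(x)-\omega(1)|\ \leq\ 16\theta^{-3}|h(x-1)|\ \leq\ 16\theta^{-3}\sqrt{2a}.
\]
Together with \eqref{eq:D}, this gives
\[
F_+(x_+)+F_-(x_-)+\kappa b\ \geq\ \frac a8-32\theta^{-3}|b|\sqrt{2a}\ \geq\ \frac a{16}-2^{13}\theta^{-6}b^2\ =\ \frac a{16}-2K^6b^2 .
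\]
In this case $h(b)=b$ and $q(K^3b)=K^6b^2$, so the claim follows.
\end{proof}

We now prove the theorem. The vague and sharp sets have densities $p_\vg\in[1/3,1/2]$ and $p\in[2/G,4/G]$, so $g^\star\leq G$. The label is part of $X$, so $\veps_X=0$. The conditional mean $\EE[Y\mid Z]$ is $\rho Y'$ for sharp views and $0$ for vague ones. Thus
\[
\veps_Z=1-\rho^3\leq\veps,\qquad \mu(i,y)=\rho^3y .
\]

Let $g$ be a nonnegative critic of rank $r$ and finite loss, and let $U$ be its column space. Under $p_Z$, given the kind of view, $S$ and $Y'$ are independent and uniform. For either kind, the rescaled column $u:=(|S|/m)\,g(\cdot,Z)$ is therefore in the setting of Lemma~\ref{lem:rigid}, with $n=m$ and $\alpha=|S|/m$. The subspace $U_0$ is the same for both kinds, and hence so are $\Delta$ and $\Delta'=\Delta+r-m$.

Write $\Lambda_\vg$ and $\Lambda_\sh$ for $\EE\Lambda(e)$ in the vague and sharp cases. Write $\Ecal_\vg$ and $\Ecal_\sh$ for the corresponding expected sums of $\ell(g^\star,g)-\ell(g^\star,g_0)$ over the $2m$ entries of a column. Then
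\begin{equation}\label{eq:split}
2m\,(L(g)-L(g_0))\ =\ (\veps/3)\,\Ecal_\vg+\rho\,\Ecal_\sh .
\end{equation}

\paragraph{Vague columns.}
An entry $x$ of $u$ at an item outside $S$ costs at least $\log(1+x)\geq\lambda(x)/2$. Together with \eqref{eq:D}, this gives $\Ecal_\vg\geq\Lambda_\vg/8$. By Lemma~\ref{lem:rigid}(a), $\Delta\leq C'\Lambda_\vg$ for an absolute constant $C'$.

\paragraph{Sharp columns.}
Let $K=16(\log(3/\veps)+4)$. If $c_0$ is large, then $p\leq4/K\leq1/16$. For each $i\in S$, apply Lemma~\ref{lem:item} with $x_\pm=u_{i,\pm Y'}$, so that $b=Y'b_i$. To handle the resulting linear terms, we use the identity
\[
\sum_{i\in S}h(b_i)\ =\ \frac1{1-p}\sum_{i=1}^m\xi_ih(b_i)+\frac p{1-p}\sum_{i\notin S}h(b_i).
\]
An item $i\notin S$ costs at least $a_i:=\log(1+u_{i,+1})+\log(1+u_{i,-1})$. Nonnegativity of $u$ implies $|h(b_i)|\leq2a_i$. Since $2\kappa p/(1-p)\leq1/2$, half of $a_i$ pays for the $i$-th term of the last sum. The other half is at least $(\lambda(e_{i,+1})+\lambda(e_{i,-1}))/4$. Therefore
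\[
\Ecal_\sh\ \geq\ \frac{\Lambda_\sh}{16}-K\Big|\EE\Big[Y'\sum_i\xi_ih(b_i)\Big]\Big|-K\,\EE\sum_{i\in S}q(K^3b_i).
\]
Apply Lemma~\ref{lem:rigid}(b) with $K^3$ in place of $K$ and with $t=64CK$. We obtain
\[
\Ecal_\sh\ \geq\ \Big(\frac1{16}-\frac1{64}-\gamma\Big)\Lambda_\sh-\gamma\Delta',\qquad \gamma\ :=\ CK^7p\exp(64CK).
\]
We have $K=O(\log(1/\veps))$ and $p\leq4\veps^{c_0}$. So a large enough absolute constant $c_0$ ensures that $\gamma\leq1/64$ and $\gamma C'\leq\veps/48$.

\paragraph{Conclusion.}
Substituting these bounds and $\Delta'\leq C'\Lambda_\vg+(r-m)_+$ into \eqref{eq:split} gives
\[
2m\,(L(g)-L(g_0))\ \geq\ \frac{(\veps/3)\Lambda_\vg+\rho\Lambda_\sh}{32}-(r-m)_+ .
\]
The numerator on the right equals $2m\,\EE_\otimes[\lambda((|S|/m)(g-g_0))]$, and $|S|/m\geq1/G$. This proves \eqref{eq:stability}.

Hence $g_0$ is the unique optimal critic of rank at most $m$. Its rank is exactly $m$, so in any $m$-dimensional factorization, $\eta$ depends only on $I$ and $\psi$ depends only on $S$. The pair $(I,S)$ is independent of $Y$. It follows that $R(\eta)=\rho^6\geq(1-\veps)^2$.\qed

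\subsection{Proof of Theorem~\ref{thm:unique}}

Let $w(t):=-\phi_+'(\sigma(t))$, which is positive and continuous. We start with a pointwise estimate. Fix $t,\beta>0$, and write $x:=(s-\sigma(t))/\beta$. We claim that there is $c>0$ such that, for all sufficiently small $|d|$ and all $s\in J$,
\begin{equation}\label{eq:pointwise}
\ell_\phi(t+d,s)-\ell_\phi(t+d,\sigma(t))\ \geq\ c\,\lambda(x)-d\,w(t)\,\beta\,h(x).
\end{equation}
The left side equals $E(s)+d\,P(s)$, where
\[
E(s):=\ell_\phi(t,s)-\ell_\phi(t,\sigma(t)),\qquad P(s):=\phi_+(s)-\phi_+(\sigma(t)).
\]
By \eqref{eq:regular}, $E(s)\geq c_t\min\{1,\beta^2\}\lambda(x)$. So it suffices to show that $|P(s)+w(t)\beta h(x)|$ is at most a constant times $E(s)$. Near $\sigma(t)$, this follows from Taylor's theorem. Away from $\sigma(t)$, the function $E$ is bounded below by a positive constant. Moreover, $E\pm(t/2)P$ is bounded below, because $\ell_\phi(t\pm t/2,\cdot)$ has a minimum. Hence $|P|=O(1+E)=O(E)$ there, and \eqref{eq:pointwise} follows.

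\paragraph{Part (a).}
Here $w$ is not constant. By continuity, there are $0<t_0<1<t_1$ with $w(t_0)\neq w(t_1)$ and with $p:=(1-t_0)/(t_1-t_0)$ rational. Let $n$ be such that $pn$ is an integer. Let $X=(i,y)$ be uniform on $[n]\times\{\pm1\}$, and let $Z=(S,y')$ be uniform subject to $|S|=pn$ and $y'\in\{\pm1\}$. Put $g_0:=t_1$ if $i\in S$ and $g_0:=t_0$ otherwise. Define the joint law by
\[
g^\star\ :=\ g_0+\frac{\delta\,yy'\xi_i}{w(g_0)},
\]
where $\delta>0$ is a small constant. All row and column means equal $1$, and $1/G\leq g^\star\leq G$ for some $G$ independent of $n$. Take the label to be $y'$. Then
\[
\mu(i,y)\ =\ \delta\,p(1-p)\Big(\frac1{w(t_1)}-\frac1{w(t_0)}\Big)\,y,
\]
so $\EE[\mu(X)^2]$ is a positive constant independent of $n$.

Let $\beta:=\sigma(t_1)-\sigma(t_0)$ and $s_0:=\sigma(g_0)$. The columns of $s_0/\beta$ are $\alpha\one+\bar\xi$ with $\alpha=p+\sigma(t_0)/\beta$. Thus $s_0$ has rank $m:=\dim U_0\geq n-1$. Let $s$ be any critic of rank at most $m$. Take $U$ to be its column space and $u:=s(\cdot,Z)/\beta$.

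Apply \eqref{eq:pointwise} at each entry. The difference $h(e_{i,+1})-h(e_{i,-1})-2h(b_i)$ vanishes unless one of $|e_{i,\pm1}|$ exceeds $1$, and it is at most $4$ in absolute value. It is therefore at most $8(\lambda(e_{i,+1})+\lambda(e_{i,-1}))$ in absolute value. Summing,
\[
2n\,(L_\phi(s)-L_\phi(s_0))\ \geq\ (c-8\delta\beta)\,\EE\Lambda(e)-2\delta\beta\,\Big|\EE\Big[Y'\sum_i\xi_ih(b_i)\Big]\Big| .
\]
Since $\Delta'\leq\Delta$, the two parts of Lemma~\ref{lem:rigid}, with $t=K=1$, bound the last expectation by a constant times $\EE\Lambda(e)$. This constant depends on neither $n$ nor $\delta$. For small $\delta$, the right side is thus at least $(c/2)\EE\Lambda(e)$.

So $s_0$ is the unique optimal critic, and every optimal $\eta$ is a function of $i$ alone. Averaging $g^\star$ over $y$ shows that $i$ is independent of the label $y'$. Functions of $i$ are also orthogonal to $\mu$, so $R(\eta)=\EE[\mu(X)^2]$.

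\paragraph{Part (b).}
The inverse link $\tau:=\sigma^{-1}$ is continuous and not affine. Hence there are $\alpha,\beta$ with
\[
d\ :=\ \tau(\alpha+\beta)-2\tau(\alpha)+\tau(\alpha-\beta)\ \neq\ 0 .
\]
Let $\Xcal=\Zcal$ be the disjoint union of $\ZZ_4$ and $[n]$. Give the two parts total masses $\vartheta$ and $1-\vartheta$, spread uniformly. On $\ZZ_4\times\ZZ_4$, set
\[
g^\star(x,z):=\tau\big(\alpha+\beta\cos(\pi(x-z)/2)\big),
\]
and let $\bar t$ be the mean of this block. On the two off-diagonal blocks, set $g^\star:=t':=(1-\vartheta\bar t)/(1-\vartheta)$. On $[n]\times[n]$, set
\[
g^\star(x,z)\ :=\ \frac{1-\vartheta t'}{1-\vartheta}\Big(1+\frac{\one\{x=z\}-1/n}{2}\Big).
\]
For a small constant $\vartheta$, this is a density ratio bounded above and away from zero, uniformly in $n$.

Let $m$ be the rank of $\sigma(g^\star)$. The last block shows that $m\geq n-1$. Since $\sigma(g^\star)$ is the unique unrestricted optimum, the coordinates of every optimal $\eta$ in dimension $m$ span its column space. Let $\chi(x):=(-1)^x$ on $\ZZ_4$ and $\chi:=0$ on $[n]$. Every column of $\sigma(g^\star)$ is orthogonal to $\chi$. But the label $Y=\chi(Z)$ has $\mu=(\vartheta d/4)\chi$. Thus $R(\eta)=\EE[\mu(X)^2]=\vartheta^3d^2/16$.

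\paragraph{Part (c) and the spectral loss.}
If $w$ is constant and $\sigma$ is affine, then stationarity gives $\phi_-'(\sigma(g))=wg$. Hence $\frac d{dg}\ell_\phi(t,\sigma(g))=w\sigma'\cdot(g-t)$. Integrating gives the stated form, because $\ell_\phi$ is affine in $t$.

For the spectral loss, $L_\phi(s)=\EE_\otimes[(s-g^\star)^2]-\EE_\otimes[(g^\star)^2]$. By the Eckart--Young theorem, an optimal critic is a truncated singular value decomposition of the operator $L^2(p_Z)\to L^2(p_X)$ with kernel $g^\star$. The residual has squared operator norm at most
\[
\frac{\EE_\otimes[(g^\star)^2]}{m+1}\ \leq\ \frac G{m+1}.
\]
Applying the residual to $\EE[Y\mid Z]$, which has norm at most $1$, gives $\mu$ minus a linear function of $\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:error}}

Let $g:=\eta^\top\psi$, and assume that $L(g)<\infty$. Put $y(z):=\EE[Y\mid Z=z]$ and
\[
d(x)\ :=\ \mu(x)-\eta(x)^\top\EE[\psi(Z)y(Z)]\ =\ \EE[(g^\star-g)(x,Z)\,y(Z)].
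\]
Let $\|d\|^2:=\EE[d(X)^2]$, so that $R(\eta)\leq\|d\|^2$. The rank-one function $f(x,z):=d(x)y(z)/B$ satisfies
\[
|f|\leq1,\qquad \EE_\otimes[(g^\star-g)f]=\frac{\|d\|^2}B,\qquad \EE_\otimes|f|\leq\frac{\|d\|}B,\qquad \EE_\otimes[g^\star f^2]\leq\frac{\|d\|^2}{B^2}.
\]
We perturb $g$ in a direction that cancels the weight $1/(g(1+g))$ in the gradient and respects the cap. With $f_+:=\max\{f,0\}$, let
\[
v\ :=\ f-f_+\cdot(g/B)^k,\qquad g'\ :=\ g+t\,g(1+g)\,v,\qquad t\ :=\ \frac1{16kB}.
\]

First we check that $g'$ is feasible. We have $|v|\leq|f|$ and $|t(1+g)v|\leq1/8$, so $g'\geq0$. Also $v\leq1-(g/B)^k\leq k(B-g)/B$, so
\[
g'-g\ \leq\ tk(1+B)(B-g)\ \leq\ B-g .
\]
The function $f_+$ has rank at most two, and the pointwise power $g^j$ has rank at most $m^j$. So $g'$ is a critic in dimension $7m^{k+2}$.

Next we bound its loss. Note that $g'=g(1+t(1+g)v)$ and $1+g'=(1+g)(1+tgv)$. Using $x-x^2\leq\log(1+x)\leq x$ for $|x|\leq1/2$,
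\begin{align*}
\ell(g^\star,g')-\ell(g^\star,g)
&=(1+g^\star)\log(1+tgv)-g^\star\log(1+t(1+g)v)\\
&\leq-t(g^\star-g)v+4B^2t^2g^\star f^2 .
\end{align*}
Moreover, $(g^\star-g)(g/B)^k\leq(B-g)(g/B)^k\leq B/k$. Taking expectations,
\[
L(g)-L(g')\ \geq\ t\Big(\frac{\|d\|^2}B-\frac{\|d\|}k-4t\|d\|^2\Big)\ \geq\ t\Big(\frac{\|d\|^2}{2B}-\frac B{k^2}\Big),
\]
where we used $4t\leq1/(4B)$ and $\|d\|/k\leq\|d\|^2/(4B)+B/k^2$. The left side is at most $\veps_{\opt}+L_m-L_{7m^{k+2}}$. Rearranging proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:scales}}

Call $m$ unlucky if $L_m-L_{7m^{k+2}}>\delta/(64kB^2)$. For any other $m$, Theorem~\ref{thm:error} gives the stated bound. Repeatedly take the smallest unlucky $n$ not yet covered, and add the interval $[n,7n^{k+2})$. These intervals are disjoint. The sequence $L_m$ is nonincreasing and nonnegative, and $L_1\leq2\log2$. So the number of intervals is at most $128(\log2)kB^2/\delta\leq270B^3\delta^{-3/2}$.\qed

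\subsection{Proof of Proposition~\ref{prop:plateau}}

Let $n:=m-1$. Let $X=(x_1,\dots,x_n,y)$ be uniform on $\{\pm1\}^{n+1}$. Let $Z$ consist of a uniform pair $i<j$ in $[n]$ and three independent fair signs $z_1,z_2,y'$. Define
\[
g_0\ :=\ 1+\frac{z_1x_i+z_2x_j}4,\qquad W\ :=\ yy'\,z_1x_i\,z_2x_j,\qquad g^\star\ :=\ g_0+\delta\,g_0(1+g_0)\,W ,
\]
where $\delta>0$ is a small absolute constant. Then $g^\star$ is a density ratio with values in $(0,2]$. Take the label to be $y'$. Averaging over $z_1$ and $z_2$ gives $\mu(X)=\delta y/8$.

Use inner products and norms in $L^2(p_X\otimes p_Z)$. Apply \eqref{eq:pointwise} to the logistic loss, with $t\in\{1/2,1,3/2\}$ and $\beta=2$. It gives an absolute constant $c'>0$ such that every critic $g$ with values in $[0,2]$ satisfies
\[
L(g)-L(g_0)\ \geq\ c'\|g-g_0\|^2-\delta\langle W,g-g_0\rangle\ =\ c'\big(\|g-A\|^2-\|g_0-A\|^2\big),
\]
where $A:=g_0+\delta W/(2c')$.

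The kernel $g_0$ has rank $m$, and its smallest nonzero singular value is $(8n)^{-1/2}$. All nonzero singular values of $W$ equal $\binom n2^{-1/2}$, and its row and column spaces are orthogonal to those of $g_0$. For large $n$, the Eckart--Young theorem thus shows that $g_0$ is the unique best approximation to $A$ of rank at most $m$. So $g_0$ is the unique optimal critic in dimension $m$. It does not depend on $y$, and hence $R(\eta)=\delta^2/64$ for every minimizer. In dimension $M\geq m$, the same theorem gives
\[
L_m-L_M\ \leq\ \frac{\delta^2}{4c'}\cdot\frac{M-m}{\binom n2}.\tag*{\qed}
\]

\end{document}
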